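# One linear layer is optimal for quantizable representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned sparse hash table scores its buckets with a linear layer and scans the $k$ best. Hash tables with optimal worst-case guarantees are instead built by recursive clustering. We show that the linear layer suffices, on every dataset of unit vectors. The attainable trade-off between storage, probes and bucket size is governed by one number, the least variance of a bucket-sized part of the data. We determine this trade-off up to a factor $O(\log^{3/2}S)$, where buckets hold a $1/S$ fraction of the data. The lower bound covers all hash functions. The upper bound is attained by noisy gradient ascent on a capacity-constrained assignment problem, and one mini-batch is enough for training. As a consequence, a query within half the minimum distance of an $n$-point dataset is answered in time $n^{0.172}$ with space $n^{1.172}$, up to factors of the dimension. The guarantee of optimal data-dependent hashing gives only the exponent $0.299$ here.

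## 1. Introduction

Similarity search on embeddings is commonly accelerated by an inverted index. Items are placed in buckets, a query selects a few buckets, and their contents are reranked. Jeong & Song (2018) learn such an index end to end. Their network ends in a linear layer whose $k$ largest outputs name the buckets, and a minimum cost flow in each mini-batch keeps the codes spread out. They observe large speedups with no loss of accuracy.

Their analysis assumes uniformly distributed codes and does not bound the probability of retrieving a neighbor. It leaves open which representations can be quantized in this way, and what is lost by using so simple an index. There is reason to expect a loss. The optimal constructions of Andoni & Razenshteyn (2015) and Andoni et al. (2017a) remove dense clusters, cut them into shells, recenter and recurse. Their buckets look nothing like the cells of a linear layer.

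We prove that only a logarithmic factor is lost. Let $V$ be a lower bound on the variance of every $1/S$ fraction of the data, let queries lie within angle $\alpha$ of their neighbor, and put $\sin\varphi=\sin\alpha/\sqrt V$. Up to logarithmic factors, $S^{\rho_u}$ copies per item and $S^{\rho_q}$ probes per query suffice when

$$\sqrt{\rho_q}+\cos\varphi\,\sqrt{\rho_u}=\sin\varphi .$$

The buckets are half-spaces, each holds at most $n/S$ items, and the guarantee holds for every query (Theorem 1). For the exact hash function of Jeong & Song, with queries distributed like the items, the exponent improves to $r^2/(4V-r^2)$, where $r$ bounds the distance within positive pairs (Theorem 2). In the worst case over datasets, no hash function improves either exponent, whatever network computes it (Theorem 3).

## 2. Related works

Andoni & Indyk (2006) solve $c$-approximate Euclidean near neighbor search with exponent $1/c^2$, which O'Donnell et al. (2014) show is optimal for data-independent hashing. Andoni & Razenshteyn (2015) reach $1/(2c^2-1)$ with data-dependent hashing. Andoni et al. (2017a) give the full trade-off $c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}=\sqrt{2c^2-1}$. These are the closest results to ours. They use nested partitions and carry an $n^{o(1)}$ overhead. They assume nothing about the dataset and return an approximate neighbor, whereas we retrieve the given neighbor at a cost that depends on $V$. Neither guarantee implies the other. Section 6 compares them on separated data.

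Becker et al. (2016) and Christiani (2017) use random half-spaces as buckets, which is optimal for data resembling uniform points on the sphere. Andoni et al. (2017b) and Andoni & Beaglehole (2022) seek simpler data-dependent trees, without reaching the optimal exponent. Dong et al. (2020) learn balanced partitions with neural networks, and Daliri et al. (2026) simulate hash tables inside graph-based search. We know of no earlier proof that a flat linear index attains the optimal exponent on worst-case data.

Several ingredients are borrowed. Our random walk modifies the stochastic localization of Eldan (2013) by a density cap and a stronger drift. Its output law resembles the tilted distribution of Gallager (1965). The exponential offset in our scores comes from the Poisson functional representation (Li & El Gamal, 2018). The lower bound is the standard hypercontractivity argument (O'Donnell et al., 2014; Andoni et al., 2017a), applied to a new instance.

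## 3. Problem formulation

The dataset consists of $n$ unit vectors in $\mathbb R^m$, and $\mu$ is the uniform distribution on it. Queries are also unit vectors. Given an affine map $f:\mathbb R^m\to\mathbb R^d$, the hash code of Jeong & Song is

$$h(x)=\operatorname*{argmax}_{h\in\{0,1\}^d,\ \|h\|_1=k} f(x)^\top h. \tag{1}$$

A query $q$ scans the $k$ buckets in $h(q)$. Fix $S\ge2$ and write $L=\ln S$. We require every bucket to hold at most $n/S$ items, so the speedup factor in items scanned is at least $S/k$ for every query.

Let $\mathcal N$ be the set of distributions $\nu$ on the items with $\nu\le S\mu$. Let $\mathcal A=\{\mathbb E_\nu X:\nu\in\mathcal N\}$ be the set of their means. The *spread* of the dataset is

$$V_S=\min_{\nu\in\mathcal N}\mathbb E_\nu\|X-\mathbb E_\nu X\|^2=1-\max_{a\in\mathcal A}\|a\|^2. \tag{2}$$

When $S$ divides $n$, this is the variance of the tightest set of $n/S$ items. The algorithm needs only a lower bound $V\le V_S$.

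For example, suppose each item has at most $\varepsilon n/S$ items at distance less than $D$. The variance is half the mean squared distance between two independent samples, so

$$V_S\ge(1-\varepsilon)D^2/2. \tag{3}$$

This covers labeled data with many classes at mutual distance at least $D$.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $V$ and the search radius. They do not depend on $n$, $m$, $S$ or the data.

## 4. Methods

Section 4.1 describes how one bucket is trained. Sections 4.2 and 4.3 build the two tables, and Section 4.4 proves their optimality.

### 4.1 Learning one bucket

For a weight vector $z\in\mathbb R^m$, consider the assignment problem

$$b(z)=\max_{\nu\in\mathcal N}\ \big\{\langle z,\mathbb E_\nu X\rangle-\mathrm{KL}(\nu\,\|\,\mu)\big\}. \tag{4}$$

This is a one-bucket analogue of the flow problem of Jeong & Song, with a hard capacity and an entropy penalty. The maximizer is $\nu_z(x)=\min\{S/n,\ e^{\langle z,x\rangle-\tau}\}$, where $\tau$ normalizes the total mass. Write

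$$a(z)=\mathbb E_{\nu_z}X,\qquad \ell_v(z)=\langle z,v\rangle-b(z).$$

The bucket of $z$ is the half-space $\{x:\ell_x(z)\ge L\}$.

> **Algorithm 1** Training one bucket
>
> **input** duration $t>0$, drift strength $\gamma\ge1$, number of steps $N$
>
> **initialize** $z_0=0$, $\eta=t/N$
>
> 1. **for** $i=0,\dots,N-1$ **do**
> 2. &emsp;Solve (4) at $z_i$ and set $a_i=a(z_i)$.
> 3. &emsp;Set $\Delta_i=\eta\gamma a_i+\sqrt\eta\,g_i$ with $g_i\sim N(0,I)$, and $z_{i+1}=z_i+\Delta_i$.
>
> **output** $z=z_N$ and $\beta=\sum_i\big(\gamma\langle a_i,\Delta_i\rangle-\eta\gamma^2\|a_i\|^2/2\big)$

The algorithm is noisy gradient ascent on $b$. Taking $\gamma>1$ favors items in the middle of a cluster, which earlier constructions treat by cutting shells.

For the analysis, the *planted walk* with drift $\theta\in\mathbb R^m$ replaces $\gamma a_i$ by $\theta$ in step 3. Its endpoint is $z=t\theta+\sqrt t\,G$ with $G\sim N(0,I)$. Multiplying the Gaussian densities of the steps shows that its likelihood ratio with respect to the training walk is $e^{\Lambda_\theta}$, where

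$$\Lambda_\theta=\langle z,\theta\rangle-t\|\theta\|^2/2-\beta .$$

Under the planted walk with drift $\theta$, every $\theta'$ satisfies

$$\Lambda_\theta-\Lambda_{\theta'}=t\|\theta-\theta'\|^2/2+\sqrt t\,\langle G,\theta-\theta'\rangle. \tag{5}$$

### 4.2 The optimal trade-off for arbitrary queries

**Theorem 1.** *Fix $0<\alpha<\pi/2$ and $\sin^2\alpha<V\le1$. Define $\varphi\in(0,\pi/2)$ by $\sin\varphi=\sin\alpha/\sqrt V$, and let $\rho_u,\rho_q\ge0$ satisfy*

$$\sqrt{\rho_q}+\cos\varphi\,\sqrt{\rho_u}=\sin\varphi. \tag{6}$$

*Let $0<\delta<1/2$. For every dataset with $V_S\ge V$, independent runs of Algorithm 1 give $d$ half-spaces, each containing at most $n/S$ items, and an affine map $f$ into $\mathbb R^d$, with the following property for some*

$$d=O\big(S^{1+\rho_u}L^{3/2}\ln(1/\delta)\big),\qquad k=O\big(S^{\rho_q}L^{3/2}\ln(1/\delta)\big).$$

*For all unit vectors $x,q$ with $\langle x,q\rangle\ge\cos\alpha$, with probability at least $1-\delta$ the point $x$ lies in one of the $k$ half-spaces indexed by $h(q)$.*

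Each item is stored in all half-spaces that contain it. The average number of copies is therefore at most $d/S$.

*Proof.* Put $s=\sin\varphi$ and $t_0=2L/V$. The constant $Y_*\ge1$ is chosen below, and $N$ is a sufficiently large constant times $L^{7/2}$. For each bucket, draw $Y$ uniformly from $[0,Y_*]$ and run Algorithm 1 with

$$\gamma=\max\{Y,1\},\qquad t=t_0\min\{Y,1\}^2 .$$

Note that $t\gamma^2=t_0Y^2$. Draw an independent $E\sim\mathrm{Exp}(1)$ and define the score of the bucket by

$$f(q)=\gamma\cos\alpha\,\langle z,q\rangle-\tfrac12t\gamma^2\cos^2\alpha-\beta+E .$$

This is affine in $q$. For unit $q$ it equals $\Lambda_{\theta_q}+E$, where $\theta_q=\gamma\cos\alpha\,q$. The capacity bound is Lemma 1(i). A likelihood ratio has mean one, so for every $y$,

$$\Pr[f(q)\ge y]=\mathbb E\min\{1,e^{\Lambda_{\theta_q}-y}\}\le e^{-y}. \tag{7}$$

Now fix $x$ and $q$, and put $y_0=(1+\rho_u-\rho_q)L$. We claim that

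$$\Pr\big[\ell_x(z)\ge L,\ f(q)\ge y_0\big]=\Omega\big(S^{-1-\rho_u}L^{-3/2}\big). \tag{8}$$

*The planted drift.* Let $w=x-\cos\alpha\,q$. Then $\|w\|^2\le\sin^2\alpha=s^2V$. Given $Y$, set

$$\lambda=\Big(1-\frac{\sqrt{\rho_q}}{Ys}\Big)_+,\qquad \theta=\gamma(x-\lambda w).$$

The drift $\theta$ lies on the segment from $\gamma x$ to $\theta_q$, so $\|\theta\|\le\gamma$. By construction,

$$Ys(1-\lambda)\le\sqrt{\rho_q}. \tag{9}$$

Using $Y\le\gamma$, equation (6) and Cauchy–Schwarz, we also have

$$Ys\lambda=(Ys-\sqrt{\rho_q})_+\le(\gamma-1)\sin\varphi+\sqrt{\rho_u}\cos\varphi\le\sqrt{(\gamma-1)^2+\rho_u}. \tag{10}$$

*A good event.* We apply Lemma 3 with $v=x$, $e=w/\|w\|$, $\sigma(Y)=\sqrt t$ and

$$\zeta(Y)=t\theta=t_0\min\{Y,1\}\big(Yx-(Y-\sqrt{\rho_q}/s)_+\,w\big).$$

These functions vanish at zero and have the required Lipschitz constants. For $a\in\mathcal A$ we have $\|a\|\le\sqrt{1-V}$, and hence

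$$\langle x-\lambda w,\,x-a\rangle=(1-\lambda)\langle x,x-a\rangle+\lambda\cos\alpha\,\langle q,x-a\rangle\ge\cos\alpha\,\big(\cos\alpha-\sqrt{1-V}\big).$$

The right side is a positive constant because $\sin^2\alpha<V$. Thus $\langle\zeta(Y_*),x-a\rangle=\Omega(Y_*L)$, while $\sigma(Y_*)=\sqrt{t_0}$. Condition (15) of Lemma 3 holds for a large enough constant $Y_*$.

Lemma 2 fails with probability $O(L^2/N)$, which is less than half the probability given by Lemma 3. So under the planted walk there is an event $\mathcal E$ of probability $\Omega(L^{-3/2})$ on which (14) holds and

$$L+2\le\ell_x(z)\le L+3,\qquad \sqrt t\,|\langle G,w\rangle|\le1/2 .$$

*Likelihoods on the good event.* Apply (14) with $v=x$. Since $t=t_0$ whenever $\gamma>1$,

$$\Lambda_{\gamma x}\le\gamma L-\gamma(\gamma-1)L+O(1)=\big(1-(\gamma-1)^2\big)L+O(1).$$

We have $\theta-\gamma x=-\gamma\lambda w$ and $t\gamma^2\|w\|^2/2\le Y^2s^2L$. So (5) and (10) give

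$$\Lambda_\theta\le\big(1-(\gamma-1)^2+Y^2s^2\lambda^2\big)L+O(1)\le(1+\rho_u)L+O(1). \tag{11}$$

Likewise $\theta-\theta_q=\gamma(1-\lambda)w$, so (5) and (9) give

$$\Lambda_\theta-\Lambda_{\theta_q}\le\rho_qL+O(1). \tag{12}$$

Change measure from the training walk to the planted walk and integrate out $E$. The probability in (8) is at least

$$\mathbb E_{\rm planted}\Big[\mathbf 1_{\mathcal E}\,\min\big\{e^{-\Lambda_\theta},\ e^{-(\Lambda_\theta-\Lambda_{\theta_q})-y_0}\big\}\Big].$$

By (11) and (12), both terms in the minimum are $\Omega(S^{-1-\rho_u})$ on $\mathcal E$. This proves (8).

*Many buckets.* With $d$ as stated, some bucket satisfies the event in (8) except with probability $\delta/2$. By (7), the number of scores reaching $y_0$ is binomial with mean at most $de^{-y_0}$. For $k\ge\max\{6de^{-y_0},\log_2(2/\delta)\}$, the Chernoff bound shows that this number is at most $k$ except with probability $\delta/2$. In that case all such buckets are selected. If $k>d$, we simply scan every bucket. ∎

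**Lemma 1.** *For all $z,z',\Delta,v\in\mathbb R^m$, with $a=a(z)$:*

*(i) At most $n/S$ items satisfy $\ell_x(z)\ge L$.*

*(ii) $b(z+\Delta)\le b(z)+\langle a,\Delta\rangle+U$, where $U=\mathbb E_{\nu_z}e^{\langle\Delta,X-a\rangle}-1$.*

*(iii) $\ell_v(0)=0$, $\ \ell_v(z)\ge\min_{a'\in\mathcal A}\langle z,v-a'\rangle$, and $|\ell_v(z)-\ell_v(z')|\le\max_{a'\in\mathcal A}|\langle z-z',v-a'\rangle|$.*

*Proof.* (i) Suppose more than $n/S$ items qualify. The uniform distribution on them belongs to $\mathcal N$ and has relative entropy less than $L$. Its value in (4) then exceeds $b(z)$, a contradiction.

(ii) The maximizer $\nu_z$ minimizes relative entropy to the distribution proportional to $e^{\langle z,x\rangle}\mu$, over the convex set $\mathcal N$. The Pythagorean inequality for such projections (Csiszár, 1975) states that every $\nu\in\mathcal N$ satisfies

$$\langle z,\mathbb E_\nu X\rangle-\mathrm{KL}(\nu\|\mu)\le b(z)-\mathrm{KL}(\nu\|\nu_z).$$

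Add $\langle\Delta,\mathbb E_\nu X\rangle$ and maximize over $\nu$. The Gibbs variational principle gives

$$b(z+\Delta)\le b(z)+\ln\mathbb E_{\nu_z}e^{\langle\Delta,X\rangle}=b(z)+\langle a,\Delta\rangle+\ln(1+U),$$

and $\ln(1+U)\le U$.

(iii) The function $b$ is a maximum of affine functions with slopes in $\mathcal A$ and nonpositive intercepts. The choice $\nu=\mu$ has intercept zero. All three claims follow. ∎

**Lemma 2.** *Suppose $V_S\ge V$, $1\le\gamma=O(1)$, $t=O(L)$, and $N$ is at least a large constant times $L^2$. Consider the planted walk with any drift $\|\theta\|\le\gamma$. Except with probability $O(L^2/N)$,*

$$\beta\ge\gamma b(z)-\frac{\gamma t}2\big(\gamma-(\gamma-1)V\big)-1, \tag{13}$$

*and consequently, for every $v$,*

$$\Lambda_{\gamma v}\le\gamma\,\ell_v(z)+\frac{\gamma t}2\Big(\gamma(1-\|v\|^2)-(\gamma-1)V\Big)+1. \tag{14}$$

*Proof.* Let $U_i$ be the remainder in Lemma 1(ii) for step $i$. Since $a_i$ is the mean of $\nu_{z_i}$,

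$$U_i=\mathbb E_{\nu_{z_i}}\big[e^{\xi}-1-\xi\big],\qquad \xi=\langle\Delta_i,X-a_i\rangle .$$

Given the past and $X$, the variable $\xi$ is Gaussian with mean $O(\eta)$ and variance $\eta\|X-a_i\|^2\le4\eta$. Also $\mathbb E_{\nu_{z_i}}\|X-a_i\|^2=1-\|a_i\|^2$. The Gaussian moment generating function, Jensen's inequality and $|e^\xi-1-\xi|\le\xi^2e^{|\xi|}$ therefore give

$$\mathbb E[U_i\mid\text{past}]=\tfrac\eta2(1-\|a_i\|^2)+O(\eta^2),\qquad \mathbb E[U_i^2\mid\text{past}]=O(\eta^2).$$

The centered terms are martingale differences, and $N\eta^2=O(L^2/N)$. By Chebyshev's inequality, except with probability $O(L^2/N)$,

$$\sum_iU_i\le\sum_i\tfrac\eta2(1-\|a_i\|^2)+1/\gamma .$$

Summing Lemma 1(ii) over the steps gives $\sum_i\langle a_i,\Delta_i\rangle\ge b(z)-\sum_iU_i$. Thus

$$\beta\ge\gamma b(z)-1-\frac{\eta\gamma}2\sum_i\big(1+(\gamma-1)\|a_i\|^2\big).$$

Now $\gamma\ge1$ and $\|a_i\|^2\le1-V$ yield (13). Substituting (13) into the definition of $\Lambda_{\gamma v}$ yields (14). ∎

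**Lemma 3.** *Let $\|v\|\le1$, $\|e\|=1$ and $Y_*=O(1)$. Let $\zeta:[0,Y_*]\to\mathbb R^m$ be $O(L)$-Lipschitz and $\sigma:[0,Y_*]\to[0,\infty)$ be $O(\sqrt L)$-Lipschitz, both vanishing at zero. Assume that*

$$\langle\zeta(Y_*),v-a\rangle\ge L+3+9\sqrt L\,\sigma(Y_*)\qquad\text{for all }a\in\mathcal A. \tag{15}$$

*Let $Y$ be uniform on $[0,Y_*]$ and independent of $G\sim N(0,I)$. With probability $\Omega(L^{-3/2})$,*

$$L+2\le\ell_v\big(\zeta(Y)+\sigma(Y)G\big)\le L+3\qquad\text{and}\qquad\sigma(Y)\,|\langle G,e\rangle|\le1/2 .$$

*Proof.* Write $G=G'+\xi e$ with $G'\perp e$. For $u>0$, Jensen's inequality and $\nu\le S\mu$ give

$$\exp\Big(u\max_{a\in\mathcal A}|\langle G',a\rangle|\Big)\le S\,\mathbb E_\mu\big[e^{u\langle G',X\rangle}+e^{-u\langle G',X\rangle}\big].$$

The right side has expectation at most $2Se^{u^2/2}$. Optimizing $u$ gives $\mathbb E\max_a|\langle G',a\rangle|\le\sqrt{2\ln(2S)}\le2\sqrt L$. By Markov's inequality, with probability at least $1/2$,

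$$\max_a|\langle G',v-a\rangle|\le2+4\sqrt L .$$

Independently, $|\xi|\le\min\{1,1/(2\max\sigma)\}$ holds with probability $\Omega(L^{-1/2})$. On both events, $\max_a|\langle G,v-a\rangle|\le4+4\sqrt L\le9\sqrt L$.

Fix such a $G$. By Lemma 1(iii) and (15), the function $Y\mapsto\ell_v(\zeta(Y)+\sigma(Y)G)$ is $O(L)$-Lipschitz, starts at $0$ and ends at or above $L+3$. It therefore lies in $[L+2,L+3]$ on a set of measure $\Omega(1/L)$. ∎

**Time complexity.** Problem (4) is solved by sorting in $O(nm+n\log n)$ arithmetic operations. One bucket takes $O(L^{7/2})$ such steps. Buckets are trained independently of each other.

### 4.3 Learning the compound hash code

We now use the single code (1) for both items and queries, exactly as Jeong & Song do. As in their evaluation on the validation set, the queries are the items themselves. The positive pairs may be coupled arbitrarily and are not needed for training.

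**Theorem 2.** *Fix $0<r^2<2V\le2$ and put $\rho=r^2/(4V-r^2)$. Let $k\ge1$ and $0<\delta<1/2$. For every dataset of $n\ge2kS$ distinct points with $V_S\ge V$, there is a random affine map $f$ with $d\le5kS$ outputs, built from Algorithm 1, such that the code (1) has two properties.*

*(i) Every bucket holds at most $n/S$ items.*

*(ii) If a random pair $(X,Q)$ has both marginals $\mu$ and satisfies $\|X-Q\|\le r$, then*

$$\Pr\big[h(X)^\top h(Q)\ge1\big]\ge(1-2\delta)\Big(1-\exp\big(-\Omega(\delta k\,S^{-\rho}L^{-3/2})\big)\Big).$$

The speedup factor is thus at least $d/(5k^2)$, with no assumption that the codes are uniform. Any fixed recall below one is reached at $k=O(S^\rho L^{3/2})$. For $k=1$, the table is a power diagram that keeps an $\Omega(S^{-\rho}L^{-3/2})$ fraction of the positive pairs together. When $V=c^2r^2/2$, as in (3) with $D=cr$ and $\varepsilon\to0$, the exponent is $1/(2c^2-1)$.

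*Proof.* Train $d_1=\lceil\delta kS\rceil$ buckets with $\gamma=1+\rho$ and $t=t_0Y^2$, where $t_0$, $N$ and the uniform variable $Y\in[0,Y_*]$ are as before. Give each of these *main* buckets the score $\ell_x(z)-L$.

*One bucket.* Fix $x,q$ with $\|x-q\|\le r$. Let $v=(x+q)/2$ and plant the drift $\theta=\gamma v$. Since $\|v\|^2\ge1-r^2/4$, every $a\in\mathcal A$ satisfies

$$\langle v,v-a\rangle\ge(\|v\|^2-\|a\|^2)/2\ge(V-r^2/4)/2>0 .$$

So for a large constant $Y_*$, Lemma 3 applies to $\zeta(Y)=\gamma t_0Y^2v$ and $\sigma(Y)=\sqrt{t_0}\,Y$, with $e$ parallel to $x-q$. On its event, $\langle v,x-q\rangle=0$ gives

$$|\ell_x(z)-\ell_v(z)|=|\ell_q(z)-\ell_v(z)|=\tfrac12\sqrt t\,|\langle G,x-q\rangle|\le1/2 .$$

Both scores are therefore at least $1$. Our choice of $\rho$ makes $\gamma r^2/4=(\gamma-1)V$, so (14) gives $\Lambda_\theta\le\gamma(L+3)+1$. Changing measure as before, both scores are at least $1$ with probability at least

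$$p_0=\Omega(S^{-1-\rho}L^{-3/2}).$$

*Padding.* Items with fewer than $k$ nonnegative main scores need somewhere else to go. Choose a unit vector $u$ on which the items have distinct projections, and let $H=\lfloor n/(2kS)\rfloor$. Let $y_j$ be the $jH$-th smallest projection, for $1\le j\le\lfloor n/H\rfloor$. Add a padding bucket for each $j$, with score

$$\big(2y_j\langle u,x\rangle-y_j^2+3\big)/5\in[0,4/5].$$

There are between $k$ and $4kS$ padding buckets, so $d\le5kS$. These scores order the $y_j$ by their distance from $\langle u,x\rangle$. An item can therefore select bucket $j$ only if its projection lies strictly between $y_{j-k}$ and $y_{j+k}$, where a missing endpoint is ignored. At most $2kH\le n/S$ items do so.

A main bucket with a negative score is never selected, because at least $k$ padding scores are nonnegative. Lemma 1(i) now completes the proof of (i).

*Recall.* Let $P(x)$ be the probability that a main bucket has nonnegative score at $x$. Lemma 1(i) gives $\mathbb E_\mu P(X)\le1/S$.

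Call a main bucket *good* if it scores at least $1$ at both $x$ and $q$. A good bucket exists with probability at least $1-e^{-d_1p_0}$. Condition on the index of the first good bucket. Each other main bucket is either unconditioned or conditioned on not being good, so it has nonnegative score at $x$ with probability at most $P(x)$. By Markov's inequality, $k$ or more of them do so with probability at most

$$(d_1-1)P(x)/k\le\delta SP(x).$$

Otherwise $x$ selects the good bucket. The same holds for $q$. The two codes thus intersect with probability at least

$$(1-e^{-d_1p_0})\big(1-\delta SP(x)-\delta SP(q)\big).$$

Averaging over $(X,Q)$ proves (ii). ∎

### 4.4 Query efficiency analysis

The next theorem allows arbitrary rules for storing items and routing queries. They may be randomized, may depend on the whole dataset, and may use unlimited computation.

**Theorem 3.** *Let $V<1$ and $S\ge2$. Consider tables whose buckets hold at most $n/S$ items.*

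*(a) Let $\alpha$ and $\rho_u,\rho_q>0$ be as in Theorem 1. There is a dataset with $V_S\ge V$, and a distribution of item–query pairs within angle $\alpha$, on which every table with at most $Kn$ stored copies and $k$ probes has recall at most*

$$3\max\{K/S^{\rho_u},\ k/S^{\rho_q}\}.$$

*(b) Let $r$ and $\rho$ be as in Theorem 2. There is a dataset with $V_S\ge V$, and a pair distribution as in that theorem, on which every $k$-sparse code has recall at most $3k/S^\rho$.*

For constant recall, Theorems 1 and 2 are therefore optimal within a factor $O(L^{3/2})$.

*Proof.* By averaging we may assume that the table is deterministic. We let $m\to\infty$ with $S$ fixed.

Put $V'=V/(1-2L/m)$. The items are the vectors $(\sqrt{1-V'},\sqrt{V'}\,\xi)$ with $\xi\in\{\pm m^{-1/2}\}^m$. Every $\nu\in\mathcal N$ has $\mathrm{KL}(\nu\|\mu)\le L$. Since $\xi$ is subgaussian with variance proxy $1/m$, this gives $\|\mathbb E_\nu\xi\|^2\le2L/m$. Hence $V_S\ge V$.

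Let $\varrho=1-2j/m>0$ for an integer $j$. Obtain $\xi'$ from a uniform $\xi$ by flipping each sign independently with probability $j/m$. The two-function hypercontractivity theorem (O'Donnell, 2014, Chapter 10) states that all subsets $A,B$ of the cube satisfy

$$\Pr[\xi\in A,\ \xi'\in B]\le\mu(A)^\omega\mu(B)^{\omega'}\quad\text{if }(1/\omega-1)(1/\omega'-1)=\varrho^2,\quad 0<\omega,\omega'<1 .$$

We condition on $\langle\xi,\xi'\rangle\ge\varrho$. This event has probability at least $1/2$, because $j$ is the median number of flips. By symmetry, the marginals stay uniform.

Suppose the query is a function of $\xi'$. Let $A_i$ be the set of $\xi$ stored in bucket $i$, and $B_i$ the set of $\xi'$ that probe it. Then $\mu(A_i)\le1/S$, $\sum_i\mu(A_i)\le K$ and $\sum_i\mu(B_i)\le k$. Since $\omega+\omega'\ge1$, Hölder's inequality bounds the recall by

$$2\sum_i\mu(A_i)^\omega\mu(B_i)^{\omega'}\le2\,S^{-(\omega+\omega'-1)}K^{1-\omega'}k^{\omega'}. \tag{16}$$

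(a) Let the query be the unit vector parallel to $(\sqrt{1-V'},\sqrt{V'}\varrho\,\xi')$. Its inner product with the item is at least $\sqrt{1-V'(1-\varrho^2)}$. Take the least admissible $\varrho$ that makes this at least $\cos\alpha$, so that $\varrho\to\cos\varphi$. Choose

$$\omega'=\frac{\sqrt{\rho_u}}{\sqrt{\rho_u}+\cos\varphi\,\sqrt{\rho_q}}.$$

Substituting and using (6) gives

$$\omega+\omega'-1\ \longrightarrow\ \frac{\omega'(1-\omega')\sin^2\varphi}{1-\omega'\sin^2\varphi}=(1-\omega')\rho_u+\omega'\rho_q .$$

For large $m$, the bound (16) is thus at most $3(K/S^{\rho_u})^{1-\omega'}(k/S^{\rho_q})^{\omega'}$.

(b) Let the query be the item indexed by $\xi'$. Take the least admissible $\varrho$ with $2V'(1-\varrho)\le r^2$, so that $\varrho\to1-r^2/(2V)$. Set $K=k$ and $\omega=\omega'=1/(1+\varrho)$. Then $\omega+\omega'-1\to\rho$, and (16) gives the claim. ∎

## 5. Implementation details

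**Mini-batch training.** Theorem 1 holds for every unit vector $x$, including those not seen in training. Training therefore need not touch the whole dataset.

**Corollary 1.** *Train on $O(mS^2L^2)$ independently sampled items. With probability at least $0.99$ over the sample, Theorem 1 holds for the whole dataset, with bucket capacity $2n/S$.*

*Proof.* Let $\varepsilon$ be a small constant times $1/L$. Half-spaces have VC dimension $m+1$. By the uniform convergence theorem, a sample of size $O(mS^2/\varepsilon^2)$ estimates the mass of every half-space within $\varepsilon/S$, with probability $0.99$. This gives the capacity bound.

For a unit vector $u$, linear programming duality gives

$$\max_{a\in\mathcal A}\langle u,a\rangle=\min_{\tau\in[-1,1]}\Big\{\tau+S\int_\tau^1\mu\big(\langle u,X\rangle>y\big)\,dy\Big\}.$$

Replacing $\mu$ by the sample changes this by at most $2\varepsilon$. So the sample has spread at least $V-4\varepsilon$. The exponents in (6) move by $O(1/L)$, which changes $d$ and $k$ by constant factors. ∎

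**Hash table construction and query.** Evaluating the layer takes time $O(dm)$. For very large datasets, stacking layers makes this cost negligible in the exponent.

**Corollary 2.** *Fix $D>0$ and $0<\alpha<\pi/2$ with $\sin\alpha<D/\sqrt2$. Define $\sin\varphi=\sqrt2\sin\alpha/D$, and let $\rho_u,\rho_q$ satisfy (6). Any $n$ unit vectors at pairwise distance at least $D$ can be preprocessed in time and space $m\,n^{1+\rho_u}\Gamma$ so that queries take time $m\,n^{\rho_q}\Gamma$, where*

$$\Gamma=\exp O\big(\sqrt{\ln n\,\ln\ln n}\big).$$

*Each item within angle $\alpha$ of the query is reported with probability at least $0.9$.*

*Proof.* Take $L=\sqrt{\ln n\ln\ln n}$ and $\delta=1/(10\ln n)$. By (3), every subset of more than $S\ln n$ items has spread at least $(1-1/\ln n)D^2/2$. Apply Theorem 1 to such a subset and recurse on its buckets. Smaller subsets are scanned.

The depth is at most $(\ln n)/L$. Each level multiplies the number of stored copies by $S^{\rho_u}(\ln n)^{O(1)}$ and the number of visited nodes by $S^{\rho_q}(\ln n)^{O(1)}$. The work is $mS^{O(1)}$ per stored copy in preprocessing, and $mS^{O(1)}$ per visited node in a query. A union bound over the levels gives the success probability. ∎

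## 6. Comparison of exponents

We report no experiments. This section compares proved exponents for items at pairwise distance $D$ and queries within distance $r$ of an item, in the limit of small $r$.

To apply earlier results, one must choose $c$ so that few other items lie within distance $cr$ of the query. Place the items in nearly orthogonal directions at distance $D/\sqrt2$ from a common center, and move one of them a distance $r$ toward the center. All other items are then at squared distance about $D^2/2+(D/\sqrt2-r)^2$ from this query. So no choice larger than

$$c^2=(D/r)^2-\sqrt2\,(D/r)+1$$

is valid in general. Table 1 evaluates the published guarantees at this most favorable value.

| $D/r$ | Balanced: data-independent | Balanced: data-dependent | Balanced: Corollary 2 | Near-linear space: data-dependent | Near-linear space: Corollary 2 |
|---|---|---|---|---|---|
| 2 | 0.460 | 0.299 | **0.172** | 0.709 | **0.500** |
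| 3 | 0.174 | 0.095 | **0.063** | 0.317 | **0.222** |
| 4 | 0.088 | 0.046 | **0.033** | 0.169 | **0.125** |

*Table 1.* Query exponents. "Balanced" means $\rho_u=\rho_q$, and "near-linear space" means $\rho_u=0$. The five columns are $1/c^2$, $1/(2c^2-1)$, $\tan^2(\varphi/2)$, $(2c^2-1)/c^4$ and $\sin^2\varphi$.

## 7. Conclusion

The worst-case cost of quantizing a representation is determined, up to a logarithmic factor, by its spread $V_S$ and the search radius. One linear layer attains this cost for all queries, with a hard limit on bucket size, after training on a single mini-batch. In the worst case, a deeper hash function cannot do better than this layer on the same embedding. It remains open whether a flat layer can also attain $1/(2c^2-1)$ when a gap is promised only for the individual query and the dataset is unrestricted.
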